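# A short proof of the optimal rate for zero-crossing kink estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng and Raimondo (2008) locate a jump in the first derivative (a kink) of a function observed in Gaussian white noise by the zero-crossing time of a kernel statistic. We give a short, self-contained proof that their estimator attains the optimal rate $n^{-s/(2s+1)}$. The function is assumed to have a bounded derivative of integer order $s\ge2$ on each side of the kink, which lies at least two bandwidths from the boundary. The upper bound is a pathwise inequality obtained from integration by parts and the intermediate value theorem, and it controls every moment of the error. It holds for all their admissible kernels when the derivatives of orders $2,\dots,s-1$ do not jump. This proviso, due to Wishart and Kulik (2010), cannot be dropped for the original polynomial kernels. We construct other admissible kernels for which the same proof allows bounded jumps in those derivatives.

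# 1 Introduction

## 1.1 Aims and motivations

Near a kink, a smoothed third derivative has a peak and a trough, and it crosses zero between them. The main result of Cheng and Raimondo (2008), [CR] below, is that this crossing estimates the kink at the best possible rate. The result is given in their displays (25)–(26) and Remark 4. Our purpose is to prove it by elementary means.

Two observations make the proof short. First, once the peak and the trough are visible above the noise, the estimator is an exact zero of the statistic. Its error is then at most a constant times the perturbation at that one point. Secondly, the noise in the statistic is bounded, path by path, by an increment of the Wiener process. This crude bound suffices both to find the peak and the trough and to obtain the exact rate.

## 1.2 Model and assumptions

The data are

$$dY(x)=f(x)\,dx+\sigma n^{-1/2}\,dW(x),\qquad x\in[0,1],\tag{1}$$

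with $W$ a standard Wiener process and $\sigma>0$. Fix an integer $s\ge2$ and constants $a\ne0$, $L>0$. Consider a continuous $f$ that is $s$ times differentiable off a point $\theta\in(0,1)$, with $|f^{(s)}|\le L$. The jumps

$$a_j=f^{(j)}(\theta+)-f^{(j)}(\theta-),\qquad 1\le j\le s-1,$$

then exist. We write $f\in\mathcal F_s$ if $a_1=a$ and $|a_j|\le L$ for $2\le j\le s-1$. Every function considered in [CR] belongs to this class for some $L$. The subclass with $a_2=\dots=a_{s-1}=0$ is denoted by $\mathcal F_s^0$. In particular $\mathcal F_2^0=\mathcal F_2$.

Removing the jumps gives

$$f(x)=g(x)+\sum_{j=1}^{s-1}\frac{a_j}{j!}(x-\theta)_+^j,\tag{2}$$

where $g\in C^{s-1}[0,1]$ and $g^{(s-1)}$ is $L$-Lipschitz.

## 1.3 Results and contribution

For a kernel $K$ on $[-1,1]$ and a bandwidth $h$, put

$$\hat k_h(t)=h^{-4}\int_0^1K^{(3)}\Big(\frac{x-t}{h}\Big)\,dY(x),\qquad h\le t\le1-h.\tag{3}$$

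The restriction on $t$ removes the edge effects mentioned in Section 4.1 of [CR]. The estimator $\hat\theta$ of [CR] minimises $|\hat k_h|$ over the closed interval whose endpoints are a minimiser and a maximiser of $\hat k_h$. Ties may be broken by any measurable rule. The kernel assumption $\mathbf C_{1,s}$ of [CR] and an optional condition (H) are stated in Section 2.1.

**Theorem 1.** *Let $K$ satisfy $\mathbf C_{1,s}$. Let $\mathcal G=\mathcal F_s^0$, or, if $K$ also satisfies* (H), *let $\mathcal G$ be either $\mathcal F_s^0$ or $\mathcal F_s$. Take $h\asymp n^{-1/(2s+1)}$ with $h\le1/4$, and put*

$$\mathcal G_h=\{f\in\mathcal G:\ 2h\le\theta\le1-2h\},\qquad r_n=n^{-s/(2s+1)}.$$

*(i) For every $p\ge1$ there is a constant $C_p$ such that*

$$\sup_{f\in\mathcal G_h}E_f|\hat\theta-\theta|^p\le C_p\,r_n^p .$$

*(ii) There is a constant $c>0$ such that, for all large $n$ and every estimator $T$,*

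$$\sup_{f\in\mathcal G_h}P_f(|T-\theta|\ge c\,r_n)\ge c .$$

Any fixed $f\in\mathcal G$ lies in $\mathcal G_h$ for large $n$. Throughout, constants may depend on $s,a,L,\sigma,K$ and the constants implicit in the choice of $h$, but never on $n$ or $f$.

The distinction between the two classes is needed. The class in [CR] allows higher derivatives to jump, and Wishart and Kulik (2010) pointed out that the proof there requires $a_2=\dots=a_{s-1}=0$. For $s\ge3$ the uncorrected claim is in fact false for the polynomial kernels of [CR] (Remark 2). Theorem 1 proves the corrected claim for every admissible kernel, and the original claim for those satisfying (H). Theorem 2 covers jumps in higher derivatives.

The proof of (i) consists of Lemmas 1 and 2 and the three steps of Section 3. It needs no separation-rate lemma, no tail inequality for the supremum of the kernel process, and no union bound. Its only probabilistic input is Brownian scaling and the finiteness of the moments of a Brownian maximum. We also replace the Legendre expansion and linear system that produce the kernels in [CR] by a one-line formula.

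## 1.4 Related work

The zero-crossing method is due to Goldenshluger, Tsybakov and Zeevi (2006), [GTZ] below, in a convolution model; see also Goldenshluger et al. (2008). The proof in [GTZ] combines a separation-rate lemma, a tail inequality for the supremum of a Gaussian process, and a localisation lemma for the two extrema. In [CR] the separation lemma is adapted to compactly supported kernels. The rate is then found by balancing orders of magnitude, and optimality is quoted from [GTZ]. Wishart (2009) and Wishart and Kulik (2010) follow this route for dependent data. Bengs and Holzmann (2019) obtain optimal rates over Hölder classes in regression, as well as limit laws and confidence sets, which we do not consider.

Several of our devices are borrowed. Treating an estimator as an exact root is standard in Z-estimation, and to our knowledge Bengs and Holzmann (2019) take this view of the present estimator. Bounding a kernel estimate uniformly through integration by parts goes back at least to Nadaraya (1965). Our lower bound adapts the two hypotheses of [GTZ] and Wishart (2011), with a smooth step in place of a Fourier cut-off. The polynomial kernels are handled by Rodrigues' formula and Sonin's monotonicity argument (Szegő, 1975). Condition (H) is in the spirit of the one-sided kernels of Müller (1992), and we meet it by combining dilations, as in Schucany and Sommers (1977).

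## 1.5 Paper organisation

Section 2 states the kernel conditions and the two lemmas, and exhibits kernels. Section 3 derives the upper bound and discusses its scope. Section 4 proves the lemmas, the lower bound, the properties of the kernels and the extension to higher derivatives.

# 2 Kernels for kink estimation

## 2.1 Expansion of the kernel statistic

The following three conditions regroup conditions 1–3, 4 and 5–6 of [CR], respectively. The derivatives of $K$ are extended by zero outside $[-1,1]$.

**Assumption $\mathbf C_{1,s}$**

- **(K1)** $K$ vanishes outside $[-1,1]$, $K^{(3)}$ is Lipschitz on $[-1,1]$, $K'$ is odd, and $K'(\pm1)=K''(\pm1)=0$.
- **(K2)** $\int u^jK''(u)\,du=0$ for $1\le j\le s-2$.
- **(K3)** $K''(0)\ne0$. The function $K'$ attains its maximum at a single point $-q_*\in(-1,0)$ and is positive on $[-q_*,0)$.

The optional condition concerns moments on a half-line, and is empty when $s=2$:

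$$\int_0^1u^jK'(u)\,du=0,\qquad 0\le j\le s-3.\tag{H}$$

We centre the statistic at the kink and rescale it:

$$G(v)=a^{-1}h^2\,\hat k_h(\theta-hv),\qquad v\in J=\{v:\ h\le\theta-hv\le1-h\}.\tag{4}$$

For $f\in\mathcal G_h$ the interval $J$ contains $[-1,1]$. The noise will be measured by

$$\omega(\rho)=\max\{|W(x)-W(\theta)|:\ x\in[0,1],\ |x-\theta|\le\rho\}.$$

**Lemma 1.** *Under the hypotheses of Theorem 1 there is a constant $C_0$ such that, for $f\in\mathcal G_h$, the process $G$ has a continuous version satisfying*

$$|G(v)-K'(v)|\le C_0\big\{h\min(|v|,1)+h^{s-1}+h^{s-3/2}\,\omega(h+h|v|)\big\}\quad\text{for all }v\in J.\tag{5}$$

We always use this version. The three terms come from the higher jumps, the smooth part $g$, and the noise.

## 2.2 A zero-crossing lemma

The second lemma is deterministic.

**Lemma 2.** *Let $K$ satisfy* (K1) *and* (K3). *There are constants $c_K>0$ and $0<\eta\le c_K/2$, depending only on $K$, with the following property. Let $G$ be a continuous function on a compact interval $J\supset[-1,1]$ with $\max_J|G-K'|\le\eta$. Let $\hat v$ minimise $|G|$ between a minimiser and a maximiser of $G$. Then*

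$$G(\hat v)=0,\qquad|\hat v|\le1,\qquad c_K|\hat v|\le|G(\hat v)-K'(\hat v)|.\tag{6}$$

## 2.3 General order kernel formula

**Proposition 1.** *Let $s\ge3$ be odd and let $N\ge s+1$ be an integer. The kernel*

$$K(u)=(-1)^{(s+1)/2}\,\frac{d^{\,s-3}}{du^{s-3}}(1-u^2)^N,\qquad|u|\le1,\tag{7}$$

*satisfies $\mathbf C_{1,s}$, and hence also $\mathbf C_{1,s-1}$.*

For $N=s+1$, the binomial theorem turns (7) into formulas (8)–(11) of [CR], up to a positive factor that does not affect $\hat\theta$.

**Example 1.** With $N=s+1$, the cases $s=3$ and $s=5$ give

$$K^{(3)}(u)=48(7u^5-10u^3+3u),\qquad K^{(3)}(u)=2880(-33u^7+63u^5-35u^3+5u).$$

These are multiples of the two examples in [CR].

**Proposition 2.** *For every $s\ge2$ there is a kernel in $C^\infty(\mathbb R)$ satisfying both $\mathbf C_{1,s}$ and* (H).

# 3 Kink localisation and estimation

We now prove Theorem 1(i). Fix $f\in\mathcal G_h$ and write $\hat\theta=\theta-h\hat v$. Whatever the sign of $a$, the point $\hat v$ minimises $|G|$ between a minimiser and a maximiser of the function $G$ in (4).

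**(a) Localisation step.** We have $s\ge2$, $2h\le h^{1/2}$, and $\omega(\rho)\le\omega(1)$ for every $\rho$. Hence (5) gives

$$\max_J|G-K'|\le C_0h^{1/2}\{1+\omega(1)\}.\tag{8}$$

Let $A$ be the event that the right-hand side is at most $\eta$. On $A$, Lemma 2 applies, and also $C_0h\le\eta\le c_K/2$.

**(b) The zero-crossing time.** On $A$, we use (5) again, at the single point $\hat v$. By (6),

$$c_K|\hat v|\le C_0h|\hat v|+C_0h^{s-1}\{1+h^{-1/2}\omega(2h)\}.$$

The first term on the right is at most half the left-hand side. Therefore

$$|\hat\theta-\theta|=h|\hat v|\le(2C_0/c_K)\,h^s\{1+h^{-1/2}\omega(2h)\}.$$

**(c) The risk.** Off $A$, the definition of $A$ gives

$$|\hat\theta-\theta|\le1\le(C_0/\eta)^{2s}\,h^s\{1+\omega(1)\}^{2s}.$$

In both cases,

$$|\hat\theta-\theta|\le C\,h^s\Big[h^{-1/2}\omega(2h)+\{1+\omega(1)\}^{2s}\Big].\tag{9}$$

By Brownian scaling, $\rho^{-1/2}\omega(\rho)$ is stochastically no larger than $\max_{|x|\le1}|B(x)|$, where $B$ is a two-sided Wiener process. This maximum has finite moments of all orders, by the reflection principle. So each moment of the bracket in (9) is bounded uniformly in $h$ and $\theta$. Since $h^s\asymp r_n$, part (i) follows. ∎

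**Remark 1.** *The detection test.* In [CR], $\hat\theta$ is reported only if $\sigma^{-1}n^{1/2}h^{7/2}|\hat k_h|/\|K^{(3)}\|_2$ reaches $\sqrt{2\log n}$ on the grid $\{i/n\}$. This does not affect the rate. In the variable $v$ the grid has mesh $1/(nh)\to0$, and the proof of Lemma 2 takes $\eta\le\frac13\max K'$. On $A$, for large $n$, some grid point therefore has $|G|\ge\frac12\max K'$. There the test statistic is at least a constant times $n^{1/2}h^{3/2}\asymp h^{1-s}$, which eventually exceeds the threshold. Off $A$, step (c) allows any reported value in $[0,1]$. We do not study the level of the test.

**Remark 2.** *A jump in $f''$.* Let $s\ge3$, and let $K$ satisfy $\mathbf C_{1,s}$ with $\int_0^1K'\ne0$. This includes every kernel (7), since $K(0)\ne0$ there. Fix $\theta$, keep the bandwidth of Theorem 1, and take

$$f(x)=a(x-\theta)_++\tfrac12a_2(x-\theta)_+^2,\qquad 0<|a_2|\le L.$$

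Identity (11) below shows that (8) still holds, with another constant. So (6) holds with probability tending to one, and (11) at $\hat v$ then reads

$$0=K'(\hat v)+\frac{a_2}{a}\,h\int_{\hat v}^1K'(u)\,du+O_P(h^{s-1}).$$

Since $K'$ is Lipschitz and $K'(0)=0$, this gives $h\,|(a_2/a)\int_0^1K'|\le C|\hat v|+O_P(h^2)$. Thus, for some $c>0$, we have $|\hat\theta-\theta|\ge ch^2$ with probability tending to one. The rate $h^s$ therefore fails on $\mathcal F_s$ for these kernels.

The argument also gives the higher-order rate announced in Remark 4 of [CR].

**Theorem 2.** *Let $\alpha\ge2$ be an integer, and let $K$ and $\mathcal G$ be as in Theorem 1. Suppose also that $K\in C^{\alpha+1}(\mathbb R)$ and that $K^{(\alpha+2)}$ is Lipschitz on $[-1,1]$. Replace (3) by*

$$\hat k_h(t)=h^{-\alpha-3}\int_0^1K^{(\alpha+2)}\Big(\frac{x-t}{h}\Big)\,dY(x),\qquad h\le t\le 1-h,$$

*and take $h\asymp n^{-1/(2s+2\alpha-1)}$ with $h\le1/4$. Then both parts of Theorem 1 hold over $\{f:f^{(\alpha-1)}\in\mathcal G_h\}$ with $r_n=n^{-s/(2s+2\alpha-1)}$ and constants depending also on $\alpha$.*

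The kernels (7) with $N=s+\alpha$ are smooth enough, as are those of Proposition 2. Remark 1 of [CR] moves the shape conditions from $K'$ to $K^{(\alpha)}$. We keep them on $K'$, because the leading term of the statistic is a multiple of $K'$ for every $\alpha$.

# 4 Mathematical appendix

**Proof of Lemma 1.** Integration by parts, (K1) and (K2) give

$$\int u^jK^{(3)}(u)\,du=0,\qquad0\le j\le s-1.\tag{10}$$

Put $\Psi_j(v)=\frac1{j!}\int K^{(3)}(u)(u-v)_+^j\,du$. Integrating by parts again,

$$\Psi_1=K',\qquad\Psi_j(v)=\frac1{(j-2)!}\int_v^\infty K'(u)(u-v)^{j-2}\,du\quad(j\ge2).$$

Let $\mu=dK^{(3)}$, including any atoms at $\pm1$. This is a finite signed measure on $[-1,1]$ with total mass zero. Integration by parts in the Wiener integral gives

$$\int_0^1K^{(3)}\Big(\frac{x-t}h\Big)dW(x)=-\int\{W(t+hu)-W(\theta)\}\,\mu(du).$$

The right-hand side is continuous in $t$ and defines our version. Substituting (1) and (2) into (4), with $t=\theta-hv$, we obtain

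$$\begin{aligned}a\{G(v)-K'(v)\}={}&\sum_{j=2}^{s-1}a_jh^{j-1}\Psi_j(v)+h^{-1}\int K^{(3)}(u)\,g(t+hu)\,du\\&-\sigma n^{-1/2}h^{-2}\int\{W(t+hu)-W(\theta)\}\,\mu(du).\end{aligned}\tag{11}$$

This identity holds for $f\in\mathcal F_s$ whether or not (H) is satisfied. We bound its three terms in turn.

The sum is zero on $\mathcal F_s^0$. In general, each $\Psi_j$ in it is continuously differentiable and, by (10), vanishes for $|v|\ge1$. Under (H) it also vanishes at $0$. So the sum is at most $Ch\min(|v|,1)$ in absolute value.

In the second term, (10) lets us subtract from $g$ its Taylor polynomial of degree $s-1$ at $t$. The remainder is at most $Lh^s/s!$, so the term is at most $Ch^{s-1}$ in absolute value.

In the third term, $|t+hu-\theta|\le h+h|v|$ and $n^{-1/2}h^{-2}\asymp h^{s-3/2}$. The term is therefore at most $Ch^{s-3/2}\omega(h+h|v|)$ in absolute value. ∎

**Proof of Lemma 2.** By (K3) and oddness, we can choose $b\in(q_*,1)$ so that $K'$ has no zero in $0<|v|\le b$. Set

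$$c_K=\inf_{0<|v|\le b}|K'(v)/v|,\qquad M=\max K'=-\min K',\qquad m=\max_{|v|\ge b}|K'(v)|.$$

Then $c_K>0$ because $K''(0)\ne0$, and $m<M$ because $|K'|$ equals $M$ only at $\pm q_*$. Take $\eta=\min\{(M-m)/3,\ c_K/2\}$.

We have $\max G\ge M-\eta$ and $\min G\le-(M-\eta)$, whereas $|G|\le m+\eta<M-\eta$ outside $(-b,b)$. So the two extreme values have opposite signs and are attained only in $(-b,b)$. By the intermediate value theorem $G(\hat v)=0$, and $|\hat v|<b$. Hence $c_K|\hat v|\le|K'(\hat v)|=|G(\hat v)-K'(\hat v)|$. ∎

**Proof of Theorem 1(ii).** Fix a $C^\infty$ function $S:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Choose $0<\kappa\le1$ with $\kappa|a|\,\|S^{(s)}\|_\infty\le L$. Put $\lambda=n^{-1/(2s+1)}$, $\delta=\kappa\lambda^s$ and $y=x-\frac12$, and define

$$f_0(x)=a\,y_+,\qquad f_1(x)=a(y-\delta)_++a\delta\,S(y/\lambda).$$

Both functions lie in $\mathcal F_s^0$, with kinks at $\theta_0=\frac12$ and $\theta_1=\frac12+\delta$. So both lie in $\mathcal G_h$ for large $n$. Their difference is bounded by $|a|\delta$ and vanishes outside $0\le y\le\lambda$. Hence

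$$d:=\sigma^{-1}n^{1/2}\|f_0-f_1\|_2\le\kappa|a|/\sigma .$$

By the Cameron–Martin formula, the log-likelihood ratio has law $N(\mp d^2/2,d^2)$ under the two hypotheses. By the Neyman–Pearson lemma, the two error probabilities of any test then add up to at least $2\Phi(-d/2)$, where $\Phi$ is the standard normal distribution function. Applying this to the test that selects the $\theta_i$ nearer to $T$ gives

$$\max_{i=0,1}P_{f_i}(|T-\theta_i|\ge\delta/2)\ge\Phi\big(-\kappa|a|/(2\sigma)\big).$$

Since $\delta=\kappa r_n$, this proves (ii). ∎

**Proof of Proposition 1.** The polynomial $w(u)=(1-u^2)^N$ is even and has zeros of order $N\ge s+1$ at $\pm1$. This gives (K1). Since $K''=\pm w^{(s-1)}$, repeated integration by parts gives (K2). The binomial theorem gives

$$K''(0)=-(s-1)!\binom N{(s-1)/2}<0 .$$

It remains to locate the maximum of $z=K'$. Differentiating $(1-u^2)w'+2Nuw=0$ a total of $s-1$ times yields

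$$(1-u^2)z''+2(N-s+1)\,uz'+\Lambda z=0,\qquad\Lambda=(s-1)(2N-s+2)>0.$$

Consequently $V=\Lambda z^2+(1-u^2)(z')^2$ satisfies $V'=-(4N-4s+6)\,u\,(z')^2$, so $V$ is strictly decreasing on $[0,1]$.

Let $q_*$ be the first positive zero of $z'$. It lies in $(0,1)$ because $z(0)=z(1)=0$. On $[0,q_*]$ the function $z$ decreases strictly from $0$. For $q_*<u\le1$,

$$\Lambda z(u)^2\le V(u)<V(q_*)=\Lambda z(q_*)^2 .$$

As $z$ is odd, (K3) follows. ∎

**Proof of Proposition 2.** Let $\varphi(u)=-u\exp\{-1/(1-u^2)\}$ for $|u|<1$, and let $\varphi=0$ elsewhere. This function is smooth, odd and positive on $(-1,0)$, with $\varphi'(0)<0$. Since $(\log\varphi)''<0$ on $(-1,0)$, it has a single maximiser, at which $\varphi''<0$.

For $R>1$ let $D_R$ be the dilation $(D_R\varphi)(u)=\varphi(u/R)$, and put

$$\psi=\prod_{i=1}^{s-2}(\mathrm{Id}-R^{-i}D_R)\,\varphi .$$

Then $\psi$ is smooth and odd, and it vanishes outside $[-R^{s-2},R^{s-2}]$. The dilation multiplies the $j$th moment on $(0,\infty)$ by $R^{j+1}$, so the factor with $i=j+1$ annihilates that moment. Thus $\int_0^\infty u^j\psi(u)\,du=0$ for $0\le j\le s-3$.

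As $R\to\infty$, the functions $\psi,\psi',\psi''$ converge uniformly on $\mathbb R$ to $\varphi,\varphi',\varphi''$. For large $R$, every maximiser of $\psi$ therefore lies in a small interval around the maximiser of $\varphi$. On that interval $\psi$ is strictly concave, so its maximiser is unique. Between that point and the origin $\psi$ is positive: near $0$ because $\psi'<0$ there, and elsewhere by uniform convergence.

Fix such an $R$ and set $K(u)=\int_{-1}^u\psi(R^{s-2}x)\,dx$. This kernel satisfies (K1), (K3) and (H). Finally, $\int u^jK''=-j\int u^{j-1}K'=0$ for $1\le j\le s-2$, by (H) and oddness. This is (K2). ∎

**Proof of Theorem 2.** After $\alpha-1$ integrations by parts, the mean of the new statistic is

$$(-1)^{\alpha-1}h^{-3}\int K^{(3)}(u)\,f^{(\alpha-1)}(t+hu)\,du .$$

Multiply (4) by $(-1)^{\alpha-1}$ and apply (2) to $f^{(\alpha-1)}$. Identity (11) then holds with $\mu=(-1)^{\alpha-1}dK^{(\alpha+2)}$ and with $n^{-1/2}h^{-\alpha-1}$ in place of $n^{-1/2}h^{-2}$. For the new bandwidth this factor is again of order $h^{s-3/2}$. So (5) is unchanged, and steps (a)–(c) give (9), which is the upper bound.

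For the lower bound, take $\lambda=n^{-1/(2s+2\alpha-1)}$, $\delta=\kappa\lambda^s$ with $0<\kappa\le1$, and $y=x-\frac12$. Put

$$f_0=\frac a{\alpha!}\,y_+^\alpha,\qquad f_1=\frac a{\alpha!}(y-\delta)_+^\alpha+Q(y)S(y/\lambda),\qquad Q(y)=\frac a{\alpha!}\{y^\alpha-(y-\delta)^\alpha\}.$$

The polynomial $Q$ has degree $\alpha-1$, and $|Q^{(j)}|\le C\delta\lambda^{\alpha-1-j}$ on $[0,\lambda]$. By Leibniz's rule, the derivative of order $s+\alpha-1$ of $Q(y)S(y/\lambda)$ is bounded by $C\delta\lambda^{-s}=C\kappa$. We choose $\kappa$ so that this is at most $L$. Then $f_0^{(\alpha-1)}$ and $f_1^{(\alpha-1)}$ lie in $\mathcal G_h$ for large $n$.

The difference $f_0-f_1$ vanishes outside $0\le y\le\lambda$ and is bounded by $C\delta\lambda^{\alpha-1}$. Hence $n\|f_0-f_1\|_2^2\le C$, and the testing argument used for Theorem 1(ii) completes the proof. ∎
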